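# The infinite-stage plug-in bandwidth for integrated squared density derivatives from a contaminated sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

The plug-in bandwidth for one integrated squared density derivative depends on the next one. The resulting infinite recursion is customarily cut off with a normal reference. We ask whether it can be run in full, for second-order kernels with a compactly supported Fourier transform and errors with a decreasing modulus of the characteristic function. Each stage involves a constant, the gain, which is ordinarily the second moment of the kernel but may be lowered at the high stages. Under regularity conditions on the kernel and the error, and for ordinary smooth errors or no error, the critical gain is $e^{-2}$. Below it, the bandwidths computed from a fixed, not too small, sample converge as the number of stages grows, and the limit does not depend on the reference. Above it they collapse to zero, almost surely for all large samples. For Cauchy or normal errors this collapse occurs at every gain. In the subcritical ordinary smooth case, the limit gives an oracle inequality for the mean integrated squared error over all bounded densities, which fails for any fixed number of stages. It is also asymptotically optimal when the second derivative is square integrable.

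*Key words and phrases:* almost periodicity, deconvolution, integrated squared derivatives, normal reference rule, oracle inequality, plug-in bandwidth selection.

## 1 Introduction

Plug-in bandwidth selection rests on estimates of $\theta_r=\int\{f_X^{(r)}\}^2$. Kernel estimators of these functionals were studied by Hall and Marron (1987). Jones and Sheather (1991) observed that their diagonal term can be used to cancel the smoothing bias, and Delaigle and Gijbels (2001) carried this method over to data observed with error. The cancelling bandwidth for $\theta_r$ involves $\theta_{r+1}$, that for $\theta_{r+1}$ involves $\theta_{r+2}$, and the chain never closes. Delaigle and Gijbels remark that the procedure ought in principle to have infinitely many stages, and then stop it after $\ell$ stages with a normal reference. We take their remark literally. Does the infinite-stage bandwidth exist, and is it a good bandwidth?

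Earlier work treats $\ell$ as a tuning parameter, since further stages reduce the influence of the reference but add variability. See Aldershof (1991), Park and Marron (1992) and Tenreiro (2003), and Chacón and Tenreiro (2013) for a data-based choice. Botev, Grotowski and Kroese (2010) remove the reference by closing a finite chain with a fixed-point equation. The behaviour of plug-in rules at difficult densities is examined by van Es and Hoogstrate (1997) and criticized by Loader (1999). Recently, Kabgani and Lotfian (2026) proved first-order optimality for error-free data and bounded densities with $\theta_2<\infty$, using a prescribed pilot bandwidth.

Guarantees that need no smoothness are known for selectors of a different kind, based on risk estimation or on comparison of estimators. See Stone (1984), Goldenshluger and Lepski (2011) and Lacour, Massart and Rivoirard (2017), and Comte and Lacour (2013) for deconvolution. To our knowledge, neither the existence of an infinite-stage limit nor such a guarantee has been established for the direct plug-in recursion.

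Our answer uses the compact support of the kernel's Fourier transform, a standard assumption in deconvolution. For ordinary smooth errors, including no error, the recursion is stable when its gain is below $e^{-2}$ and, for large samples, unstable when it is above. Under the conditions of Section 3, the stable recursion has a limit that needs no reference and no pilot bandwidth. This limit satisfies an oracle inequality for all bounded densities. It also estimates $\theta_r$ consistently whenever $\theta_r<\infty$ and the observations have a bounded density. Nonnegative kernels are always on the unstable side, but lowering the gain at the high stages repairs this without altering the equations of the low stages.

Section 2 defines the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 The estimator and the recursion

We observe an i.i.d. sample $Y_1,\dots,Y_n$ from $Y=X+Z$. Here $X$ has density $f_X$, and $Z$ is independent of $X$ with a known characteristic function $\varphi_Z$ that never vanishes. The case $Z=0$ is allowed. Derivatives are understood in the weak sense, so that
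$$\theta_r=\pi^{-1}\int_0^\infty t^{2r}|\varphi_X(t)|^2\,dt\in(0,\infty],\qquad r=0,1,\dots$$

Let $\widehat\varphi$ be the empirical characteristic function. Let $K$ be a symmetric kernel with second moment $\mu$, whose Fourier transform $\varphi_K$ is supported on $[-1,1]$. The deconvolving kernel estimator $\widehat f_X(\cdot;h)$ has Fourier transform $\varphi_K(ht)\widehat\varphi(t)/\varphi_Z(t)$. It is convenient to work with the cut-off frequency $T=1/h$. Put
$$\psi=\varphi_K^2,\qquad w=|\varphi_Z|^{-2},\qquad I=n|\widehat\varphi|^2,$$
$$D_j(T)=\int_0^T t^{2j}\psi(t/T)w(t)\,dt,\qquad Q_j(T)=\int_0^T t^{2j}\psi(t/T)w(t)I(t)\,dt .$$
The estimator of Delaigle and Gijbels (2001) and its asymptotic bias are
$$\widehat\theta_r(h)=\int\{\widehat f_X^{(r)}(x;h)\}^2dx=\frac{Q_r(1/h)}{\pi n},\qquad \mathrm{ABias}=-\mu h^2\theta_{r+1}+\frac{D_r(1/h)}{\pi n}. \tag{2.1}$$
With $G_j(T)=T^2D_{j-1}(T)$, the bandwidth $h_r^*$ that cancels this bias solves
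$$G_{r+1}(1/h_r^*)=\mu\pi n\,\theta_{r+1}. \tag{2.2}$$

We allow the factor $\mu$ in (2.2) to be replaced by a *gain* $\kappa_{r+1}>0$. The gains are fixed numbers, and we assume throughout that $\kappa_j=\kappa$ for all large $j$. The original procedure has $\kappa_j=\mu$ for every $j$. Given reference values $\vartheta_m>0$, the $\ell$-stage procedure for $\theta_r$ sets $m=r+\ell$ and determines $\tau_{m-1,m},\dots,\tau_{r,m}$ successively from
$$G_m(\tau_{m-1,m})=\kappa_m\pi n\,\vartheta_m,\qquad G_j(\tau_{j-1,m})=\kappa_jQ_j(\tau_{j,m})\quad(j<m). \tag{2.3}$$
Its output is the bandwidth $h_{r,\ell}=1/\tau_{r,r+\ell}$.

**Definition 1.** *A reference sequence is admissible if $\vartheta_m^{1/(2m+1)}\to\infty$ and $\vartheta_m^{1/(2m+1)}=o(m)$.*

The normal reference $\vartheta_m=(2m)!/\{(2\sigma)^{2m+1}m!\sqrt\pi\}$ is admissible for every $\sigma>0$, since $\vartheta_m^{1/(2m+1)}\sim\sigma^{-1}(m/e)^{1/2}$.

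To estimate $f_X^{(d)}$, $d\ge0$, one inserts an estimate $\widehat\theta_{d+2}$ into the asymptotic mean integrated squared error and takes the smallest minimizer $h$ of
$$\frac{D_d(1/h)}{\pi n}+\frac{\mu^2h^4}{4}\,\widehat\theta_{d+2}. \tag{2.4}$$

## 3 The infinite-stage bandwidth and its risk

We use the following conditions.

**Condition A:**

(A1). $K$ is symmetric, $\int K=1$, $\int(1+x^2)|K(x)|\,dx<\infty$ and $\mu>0$;

(A2). $\varphi_K$ vanishes outside $[-1,1]$ and is nonincreasing on $[0,1]$;

(A3). for some $p>0$, $\psi(s)/(1-s)^p$ is bounded away from $0$ and $\infty$ on $[0,1)$.

**Condition B:** On $(0,\infty)$ the function $w$ is nondecreasing and continuously differentiable, and $\lambda(T)=\sup_{0<t\le T}tw'(t)/w(t)$ is finite. Within this condition we distinguish three cases:

(B1). $\Lambda=\sup_T\lambda(T)<\infty$;

(B2). $\lambda(T)=o(T)$ as $T\to\infty$;

(B3). $\liminf_{t\to\infty}w'(t)/w(t)>0$.

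Condition (B1) is our version of ordinary smoothness. It covers $Z=0$ and Laplace and Gamma errors. The weaker (B2) also covers some supersmooth errors, such as symmetric stable laws of index less than one. Cauchy and normal errors satisfy (B3).

### 3.1 Existence of the limit

The first theorem concerns one fixed data set and involves no probability.

**Theorem 1.** *Assume Conditions A and (B2), and $\kappa<e^{-2}$. Let $Y_1,\dots,Y_n$ be distinct and $n>1/\kappa$. Then, for every $r\ge0$, the limit*
$$\widehat h_r=\lim_{\ell\to\infty}h_{r,\ell}$$
*exists in $(0,\infty)$ and is the same for all admissible references. The numbers $\widehat\tau_r=1/\widehat h_r$ satisfy $G_j(\widehat\tau_{j-1})=\kappa_jQ_j(\widehat\tau_j)$ for all $j\geq 1$.*

The constant $e^{-2}$ cannot be increased, and (B2) cannot be relaxed to $\lambda(T)=O(T)$.

**Theorem 2.** *Assume Condition A and that $f_Y$ is bounded. Suppose that either*

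*(i) (B1) holds and $\kappa>e^{-2}$, or*

*(ii) (B3) holds and $\kappa>0$ is arbitrary.*

*Then, almost surely, the following holds for all sufficiently large $n$: for every $r$ and every admissible reference, $h_{r,\ell}\to0$ and $\widehat\theta_r(h_{r,\ell})\to\infty$ as $\ell\to\infty$.*

**Remark 1.** The constant has the following informal explanation. Stage $j$ averages $I$ over a window of width about $\tau_j/j$ below the current cut-off $\tau_j$. Over a wide window the average is near one, so $\tau_{j-1}\approx\kappa^{1/(2j)}\tau_j$, and $\tau_j$ behaves like $j^{\gamma}$ with $\kappa=e^{-2\gamma}$. Over a narrow window the recursion cannot get past the recurrent peaks of the almost periodic function $I$. These peaks hold the cut-off up until $j$ is of the order of $\tau_j$, and in doing so they erase the reference. A cut-off released at $\tau_j\approx j$ ends near $j^{1-\gamma}$, which remains bounded if $\gamma>1$ and diverges if $\gamma<1$.

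**Remark 2.** A nonnegative kernel has $0=\varphi_K(1)\ge1-\mu/2$, so $\mu\geq2$. The original procedure with such a kernel therefore falls under Theorem 2. So does the original procedure with $\varphi_K(t)=(1-t^2)^3_+$, the kernel used by Delaigle and Gijbels, for which $\mu=6$. There are two ways to meet the assumptions of Theorem 1. One is to keep the original procedure and take, for example, $\varphi_K(t)=(1-t^2/20)(1-t^4)_+^3$, which has $\mu=1/10$. The other is to keep any kernel satisfying Condition A, with $\kappa_j=\mu$ for any fixed number of low stages and $\kappa_j=1/10$ above them.

### 3.2 Risk of the limit

Write $\widehat\theta_r^{\,\infty}=\widehat\theta_r(\widehat h_r)$. Let $\widetilde h_d$ minimize (2.4) with $\widehat\theta_{d+2}=\widehat\theta_{d+2}^{\,\infty}$. For nonrandom $h$, let $\mathrm{MISE}_d(h)=\mathrm E\|\widehat f_X^{(d)}(\cdot;h)-f_X^{(d)}\|_2^2$.

**Theorem 3.** *Assume Conditions A and (B1), and $\kappa<e^{-2}$. Let $d\ge0$. There are constants $C$ and $n_0$, depending only on $d$, $K$, the gains and the error law, with the following property. For all $n\ge n_0$ and every $f_X$ with $\theta_d<\infty$ and $f_Y\le M$,*
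$$\mathrm E\big\|\widehat f_X^{(d)}(\cdot;\widetilde h_d)-f_X^{(d)}\big\|_2^2\le C\inf_{h>0}\mathrm{MISE}_d(h)+\frac{C_M}{n},$$
*where $C_M$ depends in addition only on $M$.*

For $d=0$ this covers every bounded $f_X$. If the error has a bounded density, it covers all square integrable $f_X$ with the same constants. Neither the selector nor the oracle is restricted to a grid or a range of bandwidths.

No fixed number of stages has this property. The next proposition is a simple version of the phenomenon described by Loader (1999).

**Proposition 1.** *Assume Conditions A and (B1), and $\sigma_Z^2=\mathrm{var}(Z)<\infty$. Fix $\ell\geq1$ and any gains. Choose the bandwidth for $f_X$ by (2.4), using the $\ell$-stage estimate of $\theta_2$ and the normal reference with variance $\widehat\sigma_Y^2-\sigma_Z^2$. There is a sequence of densities $f_{X,n}\le1$ along which $\inf_h\mathrm{MISE}_0(h)\to0$, while the integrated squared error of the plug-in estimator exceeds $1/8$ with probability tending to one.*

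At smooth densities the limit retains the first-order properties for which plug-in rules are designed.

**Theorem 4.** *Assume Conditions A and (B1), and $\kappa<e^{-2}$. Let $f_X$ be fixed, with $f_Y$ bounded. The following hold in probability as $n\to\infty$.*

*(i) If $\theta_r<\infty$, then $\widehat\theta_r^{\,\infty}\to\theta_r$.*

*(ii) If $r\ge1$, $\theta_{r+1}<\infty$ and $\kappa_{r+1}=\mu$, then $\widehat h_r/h_r^*\to1$ and $(\widehat\theta_r^{\,\infty}-\theta_r)/(h_r^*)^2\to0$.*

*(iii) If $\theta_{d+2}<\infty$, then $\mathrm{MISE}_d(\widetilde h_d)/\inf_h\mathrm{MISE}_d(h)\to1$.*

Part (ii) says that the two bias terms in (2.1), each of order $(h_r^*)^2$, do cancel at the data-driven bandwidth. In all three parts the higher functionals, which the recursion nominally estimates, may be infinite.

**Remark 3.** The oracle inequality can be obtained with a finite computation. Start the recursion at index $j=n$ with cut-off $n$. Theorem 3 then remains true, with $C$ allowed to depend on $M$. This is verified after the proof of the theorem.

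## 4 Discussion

The critical gain plays a role similar to that of the minimal penalty of Birgé and Massart (2007): on one side there is an oracle inequality, and on the other there is unbounded overfitting. Viewing bandwidth selection through $n|\widehat\varphi|^2$ is an idea of Chiu (1991). The change of behaviour at Cauchy errors parallels the one found by van Es and Uh (2004) for limit laws of deconvolution estimators.

We have not optimized the constant in Theorem 3. For error-free data, Lacour, Massart and Rivoirard (2017) obtain a leading constant close to one with a different selector. We make no claim about small-sample performance. The case $\kappa=e^{-2}$ remains open, as does the risk under errors that satisfy (B2) but not (B1). Theorem 2 concerns the limit in $\ell$ and is not an objection to using two or three stages with normal errors.

## A Appendix

Conditions A and B are in force. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$, the gains, the error law and fixed orders of derivatives. They do not depend on $j$, $T$, $n$, $f_X$ or the sample. Put
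$$S=n|\varphi_Y|^2,\qquad N=n|\widehat\varphi-\varphi_Y|^2 .$$
Then $wS=n|\varphi_X|^2$ and $\mathrm EN=1-|\varphi_Y|^2$. Each of $\sqrt I,\sqrt S,\sqrt N$ is at most the sum of the other two. If $f_Y\le M$, then $\int_0^\infty S\le\pi nM$.

The function $I$ is a trigonometric polynomial with $I(0)=n$. By almost periodicity (Besicovitch, 1932), for each $\varepsilon>0$ there is a length $L$ such that every interval of length $L$ contains an *$\varepsilon$-almost period*, that is, an $x$ with $\sup_t|I(x+t)-I(t)|\le\varepsilon$. For distinct observations, termwise integration gives, for every interval $J$,
$$\Big|\int_J(I-1)\Big|\le\Delta:=\frac2n\sum_{i\ne l}|Y_i-Y_l|^{-1}. \tag{A.1}$$

We write one stage of (2.3) as $\tau_{j-1,m}=F_j(\tau_{j,m})$, where $F_j=G_j^{-1}\circ(\kappa_jQ_j)$. By (A2) and (A.1), $Q_j$ and $F_j$ are positive, continuous, nondecreasing and unbounded. Finally, let
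$$P_j(T)=\frac{Q_j(T)}{G_j(T)}=\int_0^TI\,g_{j,T},\qquad g_{j,T}(t)=\frac{t^{2j}\psi(t/T)w(t)}{G_j(T)} .$$

### A.1 Preliminary results

**Lemma A.1.** *For $j\ge1$ and $0<T'\le T$,*
$$(T'/T)^{2j+1+\lambda(T)}\le G_j(T')/G_j(T)\le(T'/T)^{2j+1}, \tag{A.2}$$
$$cj^{-p-1}T^{2j+1}\le G_j(T)\le Cj^{-p-1}T^{2j+1}w(T). \tag{A.3}$$
*Under (B1), the lower bound in (A.3) may be multiplied by $w(T)$. For an admissible reference, the starting values $z_m=\tau_{m-1,m}$ satisfy $z_m\to\infty$ and $z_m=o(m)$.*

*Proof.* We have $G_j(T)=T^{2j+1}\int_0^1s^{2j-2}\psi(s)w(Ts)\,ds$. For $0<t'\le t\le T$, Condition B gives $(t'/t)^{\lambda(T)}\le w(t')/w(t)\le1$, which proves (A.2). The remaining bounds follow from the same inequality, $w\geq1$, (A3), and $\int_0^1s^{a}(1-s)^pds\asymp(a+1)^{-p-1}$ for $a\ge0$. For the last statement, take $(2m+1)$th roots in (A.3) with $G_m(z_m)=\kappa\pi n\vartheta_m$. The lower bound gives $z_m=o(m)$, and the upper bound excludes a bounded subsequence. □

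By (A.2), for $0<u\le1$,
$$\kappa_jP_j(T)\ge u^{2j+1}\ \Rightarrow\ F_j(T)\ge uT,\qquad \kappa_jP_j(T)\le u^{2j+1+\lambda(T)}\ \Rightarrow\ F_j(T)\le uT. \tag{A.4}$$
Also $F_j(T)\le T\max\{1,\kappa_jP_j(T)\}$.

**Lemma A.2.** *The weight $g=g_{j,T}$ has the following properties.*

*(i) $1-C/j\le\int g\le1$, and $\int_{T-\delta}^Tg\ge1-C/j-CT/(j\delta)$ for $0<\delta\le T$.*

*(ii) Given $a,\delta>0$, we have $\int_{T-\delta}^Tg\ge c(a,\delta)>0$ whenever $2\delta\le T\le aj$. Under (B3), $\int_{T-\delta}^Tg\ge c(\delta)>0$ for all $j\ge1$ and $T\ge2\delta$.*

*(iii) $g=\int1_{[x,y]}\,\rho(dx,dy)$ for a positive measure $\rho$ on $\{0\le x\le y\le T\}$ with*
$$\int d\rho\le\frac{2j+\lambda(T)}T,\qquad\int(T-x)\,d\rho\le C\,\frac{2j+\lambda(T)}j .$$

*(iv) Under (B1), for $j\ge k\ge1$, $g(t)\le C_k\,(j/T)(t/T)^{2k}w(t)/w(T)$.*

*Proof.* Let $\xi$ have density proportional to $s^{2j-2}\psi(s)w(Ts)$ on $[0,1]$, so that $\int Hg=\mathrm E[\xi^2H(T\xi)]$ for $H\geq0$. Multiplying a density by a nondecreasing function and renormalizing makes it stochastically larger. Hence $\xi$ is stochastically larger than the variable $\xi_0$ obtained with $w=1$. By (A3), the density of $\xi_0$ is within constant factors of the Beta$(2j-1,p+1)$ density. Thus $\mathrm E(1-\xi)\le C/j$, and (i) follows from Markov's inequality.

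For (ii), note that $\int_{T-\delta}^Tg\ge\frac14\Pr(1-\xi\le\delta/T)$. If $T\le aj$, this probability is at least $\Pr(1-\xi_0\le\eta/j)\ge c\eta^{p+1}$, where $\eta=\min(1/2,\delta/a)$. Under (B3), stochastic ordering reduces the claim to $j=1$. The density of $T(1-\xi)$ is then within constant factors of one proportional to $u^pw(T-u)$. The ratio $w(T-u)/w(T-\delta)$ is at least $1$ for $u\le\delta$. For $\delta\le u\le T$ it is at most $Ce^{-b(u-\delta)}$, for some $b>0$. So $[0,\delta]$ has probability at least $c(\delta)$.

For (iii), let $\rho$ be the product of the measures $d\{x^{2j}w(x)\}$ and $-d\psi(y/T)$, restricted to $x\le y$ and divided by $G_j(T)$. Its $x$-marginal has density at most $(2j+\lambda(T))x^{2j-1}w(x)\psi(x/T)/G_j(T)$. This is at most $(2j+\lambda(T))/T$ times the density of $T\xi$, which gives both bounds.

Part (iv) follows from Lemma A.1, (A3) and $\sup_{0\le s\le1}s^{2(j-k)}(1-s)^p\le C_kj^{-p}$. □

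By (i) and (iii), if $H\ge0$ and $\int_JH\le a|J|+b$ for all intervals $J\subset[0,T]$, where $a,b\geq0$, then
$$\int Hg_{j,T}\le a+b\,\{2j+\lambda(T)\}/T. \tag{A.5}$$

The next lemma controls the noise on the whole half-line.

**Lemma A.3.** *Let $f_Y\le M$ and $\varepsilon,\alpha\in(0,1)$. Let $R$ be the smallest of $1,2,4,\dots,\infty$ such that*
$$\int_JN\le(1+\varepsilon)|J|+T^\alpha\quad\text{for all } T\ge R\text{ and all intervals }J\subset[0,T].$$
*For each $q>0$ there is $n_0(\varepsilon,\alpha,q)$ such that $\mathrm ER^q\le C(M,\varepsilon,\alpha,q)$ for $n\ge n_0$.*

*Proof.* Constants in this proof may depend on $M,\varepsilon,\alpha,q$. For $U=1,2,4,\dots$ put $L=U^\alpha/4$. Let $\mathcal E_U$ be the event that $\int_JN>(1+\varepsilon)L$ for one of the intervals $J=[iL,(i+1)L]$, $0\le i\le2U/L$. Off $\mathcal E_U$, covering by these intervals gives the required inequality for $U\le T\le2U$. It therefore suffices to prove that $\Pr(\mathcal E_U)\le CU^{-q-1}$.

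*Case $L\le n^8$.* We use Bousquet's (2002) inequality in the following form. Let $\zeta_i$ be i.i.d. centred elements of a separable real Hilbert space, with $\|\zeta_i\|\le b$ and $\sup_{\|e\|\le1}n\mathrm E\langle e,\zeta_1\rangle^2\le v$. Then $W=\|\sum_{i\le n}\zeta_i\|$ satisfies
$$\Pr(W\ge\mathrm EW+x)\le\exp\{-x^2/(2v+4b\,\mathrm EW+2bx/3)\}.$$
Take $\zeta_l(t)=n^{-1/2}\{e^{itY_l}-\varphi_Y(t)\}$ in $L_2(J)$. Then $W^2=\int_JN$, $\mathrm EW\le\sqrt L$ and $b=2\sqrt{L/n}$, and Parseval's identity allows $v=2\pi M$. With $x=\varepsilon\sqrt L/3$ the bound is at most $\exp\{-c\min(L,\sqrt n)\}$. Since $\sqrt n\ge L^{1/16}$, we obtain $\Pr(\mathcal E_U)\le CU\exp(-cU^{\alpha/16})$.

*Case $L>n^8$.* Call two observations close if their distance is less than $L^{-1/2}$. Mark $Y_i$ if it is close to some $Y_l$ with $l<i$. Let $k=\lceil4(q+1)/\alpha\rceil$. By successive conditioning, the probability of at least $k$ marks is at most
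$$n^k(2MnL^{-1/2})^k\le(2M)^kL^{-k/4}\le CU^{-q-1}.$$
Suppose there are fewer than $k$ marks. No two unmarked observations are close, so each marked one is close to at most two unmarked ones. There are thus at most $k(k+2)$ close pairs. For every interval $J$ of length $L$,
$$\frac1L\int_JI\le1+\frac1n\sum_{i\ne l}\min\Big(1,\frac2{L|Y_i-Y_l|}\Big)\le1+\frac{2k(k+2)}n+\frac2{n^3}\le1+\frac\varepsilon2$$
when $n\ge n_0$. Moreover $\int_JS\le\pi ML^{1/8}$. By the triangle inequality in $L_2(J)$, $\mathcal E_U$ does not occur once $L$ exceeds a constant. The remaining values of $U$ are absorbed into $C$. □

In the next two lemmas we assume (B1) and the hypotheses of Theorem 1, whose proof does not use these lemmas. Fix $\gamma>1$ and $\varepsilon\in(0,1)$ with $\kappa(1+\varepsilon)^3<e^{-2\gamma}$. From now on $R$ is the variable of Lemma A.3 for this $\varepsilon$ and $\alpha=1-1/\gamma$. In particular,
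$$\int_0^TN\le3T\qquad(T\ge R). \tag{A.6}$$

**Lemma A.4.** *Let $k\ge1$ and $R\le T_*<\infty$, and suppose that*
$$\int_0^\infty\min\{1,(t/T_*)^{2k}\}\,w(t)S(t)\,dt\le T_*w(T_*). \tag{A.7}$$
*Then $\max(\widehat\tau_{k-1},\widehat\tau_k)\le CT_*$.*

*Proof.* Let $j\ge k$ and $T\ge T_*$. By Lemma A.2(iv) and (A.7), $\int Sg_{j,T}\le CjT_*/T$. By (A.5), $\int Ng_{j,T}\le1+\varepsilon+CjT^{-1/\gamma}$. Since $I\le(1+\varepsilon)N+(1+1/\varepsilon)S$ and $T_*\ge1$,
$$P_j(T)\le(1+\varepsilon)^2+Cj(T_*/T)^{1/\gamma}. \tag{A.8}$$
Put $y_j=T_*(aj)^\gamma$, with a constant $a\ge1$ so large that (A.8) gives $P_j(y_j)\le(1+\varepsilon)^3$. We have $(y_{j-1}/y_j)^{2j+1+\Lambda}\to e^{-2\gamma}$. By (A.4), there is a constant $j_0\ge k$ such that $F_j(y_j)\le y_{j-1}$ for $j>j_0$. As $z_m\le y_{m-1}$ for large $m$, monotonicity gives $\widehat\tau_{j_0}\le y_{j_0}\le CT_*$. For the remaining stages $k\le j\le j_0$, (A.8) gives $F_j(T)\le CT$ whenever $T\ge T_*$. □

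**Lemma A.5.** *There is a constant $H_0$ such that, for any $T>0$ with $H:=T^{-1}\int_{T/2}^TI\ge H_0$ and any $r\geq0$,*
$$G_{r+1}(\widehat\tau_r)\ge c_rH\,T^{2r+3}w(T).$$
*Consequently $\int_{T/2}^TI\le C_rT$ for all $T\ge\widehat\tau_r$.*

*Proof.* We use the rising sun argument of F. Riesz. Let $x$ maximize $y\mapsto\int_0^yI\,1_{[T/2,T]}-Hy/2$ over $[0,T]$. The maximum is positive, so $x>T/2$. By maximality, $\int_y^xI\ge H(x-y)/2$ for all $y\in[0,x]$. Integrating this against $d\{y^{2j}w(y)\}$ gives
$$\int_0^xt^{2j}wI\ge\frac H2\int_0^xt^{2j}w\ge\frac{H\,x^{2j+1}w(x)}{2(2j+1+\Lambda)} .$$
Put $x_j=x(1+1/j)$. Since $\psi(t/x_j)\ge cj^{-p}$ on $[0,x]$,
$$Q_j(x_j)\ge cHj^{-p-1}x^{2j+1}w(x)\qquad(j\geq1). \tag{A.9}$$
By Lemma A.1, $G_j(x_{j-1})\le Cj^{-p-1}x^{2j+1}w(x)$ for $j\ge2$. If $H_0$ is large enough, it follows that $F_j(x_j)\ge x_{j-1}$ for all $j\ge2$. As $z_m\to\infty$, we get $\widehat\tau_j\ge x_j$ for all $j\ge1$. The first claim now follows from $G_{r+1}(\widehat\tau_r)=\kappa_{r+1}Q_{r+1}(\widehat\tau_{r+1})$ and (A.9). The second follows because $G_{r+1}(\widehat\tau_r)\le T^{2r+3}w(T)$ when $T\ge\widehat\tau_r$. □

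### A.2 Proofs of the main results

**Proof of Theorem 1.** *Boundedness.* Choose $a$ with $\kappa(1+2\Delta/a)<e^{-2}$. By (A.1), (A.5) and (B2),
$$\limsup_{j\to\infty}P_j(aj)\le1+2\Delta/a,\qquad(1-1/j)^{2j+1+\lambda(aj)}\to e^{-2}.$$
By (A.4), $F_j(aj)\le a(j-1)$ for all $j$ greater than some $j_0\ge r$. Since $z_m\le a(m-1)$ for large $m$, we have $\tau_{j_0,m}\le aj_0$. Hence $\tau_{r,m}$ is bounded in $m$.

*Convergence.* Since $\kappa I(0)>1$, there are $\eta,\delta>0$ with $\kappa\{I(t)-\eta\}\ge1+\eta$ for $|t|\le\delta$. Choose $\eta$-almost periods $x_m\geq z_m$ with $x_m-z_m$ bounded. Then $\kappa I\ge1+\eta$ on $[x_m-\delta,x_m]$, and $x_m=o(m)$. By Lemma A.2(i) and (A.4), for all large $m$,
$$F_j(x_m)\ge x_m\quad\text{for every }j\ge m .$$
Fix such an $m$, and mark with primes the quantities built from a second admissible reference. For all large $m'$ we have $z'_{m'}\ge x_m$. Therefore $\tau'_{m-1,m'}\ge x_m\ge\tau_{m-1,m}$, and so $\tau'_{r,m'}\ge\tau_{r,m}$. Thus
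$$\liminf_{m'\to\infty}\tau'_{r,m'}\ge\tau_{r,m}>0\quad\text{for all large }m.$$
Taking the two references equal shows that a positive limit exists. Exchanging them shows that the limits agree. The equations pass to the limit by continuity of $F_j$. □

**Proof of Theorem 2.** Almost surely, $\widehat\varphi\to\varphi_Y$ uniformly on compact sets. Hence there is a nonrandom $\delta>0$ such that, almost surely for large $n$, $I\ge n/3$ on $[-\delta,\delta]$. By almost periodicity there are then arbitrarily large $x\geq2\delta$ with $I\ge n/4$ on $[x-\delta,x]$. We call these points peaks. Since $Q_r$ is nondecreasing and unbounded, it suffices to prove that $\tau_{r,m}\to\infty$.

*Part (ii).* By Lemma A.2(ii), if $n$ is large then $F_j(x)\ge x$ for every peak $x$ and every $j\ge1$. So $\liminf_m\tau_{r,m}\ge x$ for every peak.

*Part (i).* In this proof we choose $\gamma\in(0,1)$ with $\kappa>e^{-2\gamma}$. Let $\eta\in(0,1/4)$ and $L_0>0$, to be fixed below, and put $L_k=L_0(1+\eta)^k$ and $a=L_0/\eta$. Call $T\geq0$ *good* if
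$$A_k(T):=L_k^{-1}\int_{T-L_k}^T(I-1)\quad\text{satisfies}\quad|A_k(T)|\le\eta\quad\text{for all }k\ge0 .$$
The good set is closed.

*Step 1: one stage from a good point.* Since $I\ge0$, interpolation between the $L_k$ shows that $|\int_{T-L}^T(I-1)|\le3\eta L+2L_0$ for good $T$ and all $L\ge0$. Thus $\int_x^yI\ge y-x-6\eta(T-x)-4L_0$ for $x\le y\le T$. By Lemma A.2(i) and (iii),
$$P_j(T)\ge1-C(1/j+\eta+L_0j/T),$$
with $C$ independent of $\eta$ and $L_0$. Fix $\eta$ so small that $\kappa(1-3C\eta)\ge e^{-2\gamma}$ and $\gamma':=\gamma/(1-2\eta)<1$. By (A.4), for all large $j$,
$$F_j(T)\ge Te^{-2\gamma/(2j+1)}\ge T(1-\gamma/j)\quad\text{if }T\text{ is good and }T\ge aj. \tag{A.10}$$

*Step 2: most points are good.* The indicator of the complement of the good set is at most $\eta^{-2}\sum_kA_k^2$. This series converges uniformly by (A.1). The differences $Y_i-Y_l$, $i\ne l$, are almost surely distinct, so
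$$\lim_{U\to\infty}\frac1U\int_0^U\sum_kA_k^2=\frac1{n^2}\sum_{i\ne l}\chi(Y_i-Y_l),\qquad\chi(y)=\sum_k\frac{\sin^2(L_ky/2)}{(L_ky/2)^2}.$$
If $f_Y\leq M$, then $\mathrm E\chi(Y_1-Y_2)\le2\pi M\sum_kL_k^{-1}$. Fix $L_0$ so that this is less than $\eta^3$. By the strong law for $U$-statistics (Serfling, 1980), almost surely for large $n$, the good set has lower density at least $1-\eta$. Fix such a sample, and let $\Gamma(T)$ be the Lebesgue measure of the good points in $[0,T]$. Then $\Gamma(T)\ge(1-2\eta)T$ for all $T$ beyond some $T_0$.

*Step 3: iteration.* Fix $j_0\ge\max(r,T_0/a)$ such that (A.10) holds for $j>j_0$. Suppose that $j>j_0$ and $\Gamma(\tau)\ge aj$, and let $T$ be the largest good point in $[0,\tau]$. Then $T\geq\Gamma(T)=\Gamma(\tau)\geq aj$. As $\Gamma$ is nondecreasing and 1-Lipschitz, (A.10) gives
$$\Gamma(F_j(\tau))\ge\Gamma(T)-\gamma T/j\ge(1-\gamma'/j)\,\Gamma(\tau)\ge a(j-1). \tag{A.11}$$
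This inequality can therefore be iterated. Take a large peak $x$ and put $j_1=\lfloor x/(2a)\rfloor$. By Lemma A.2(ii), $F_j(x)\ge x$ for all $j>j_1$, provided that $n$ exceeds a nonrandom bound depending on $a$ and $\delta$. Hence, for large $m$, $\tau_{j_1,m}\ge x$ and $\Gamma(\tau_{j_1,m})\ge x/2\ge aj_1$. By (A.11),
$$\liminf_{m\to\infty}\tau_{j_0,m}\ge\frac x2\prod_{j=j_0+1}^{j_1}(1-\gamma'/j)\ge c'x^{1-\gamma'},$$
with $c'>0$ independent of $x$. Letting $x\to\infty$ gives $\tau_{j_0,m}\to\infty$. The maps $F_j$ are nondecreasing and unbounded, so $\tau_{r,m}\to\infty$ as well. □

**Proof of Theorem 3.** Put
$$v(t)=t^{2d}w(t),\qquad V(T)=Tv(T),\qquad\mathcal B(T)=\int_0^\infty\min\{1,(t/T)^4\}\,vS\,dt .$$
By (B1), $D_d\asymp V$ and $2V(T)\le V(2T)\le CV(T)$. By Condition A, $\{1-\varphi_K(u)\}^2\asymp\min(1,u^4)$. Parseval's identity gives
$$\pi n\,\mathrm{MISE}_d(1/T)=\int_0^\infty\{1-\varphi_K(t/T)\}^2vS\,dt+D_d(T)-\int_0^T\psi(t/T)\,v\,|\varphi_Y|^2dt. \tag{A.12}$$
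The last integral is at most $\pi Mv(T)\le D_d(T)/2+C_M$.

The function $\mathcal B$ is positive, bounded, continuous and nonincreasing, so there is a $T_0$ with $V(T_0)=\mathcal B(T_0)$. By (A.12),
$$V(T_0)\le\inf_T\{V(T)+\mathcal B(T)\}\le Cn\inf_h\mathrm{MISE}_d(h)+C_M .$$
Let $T_*=\max(T_0,R)$. Lemma A.3 with $q=2d+1+\Lambda$ gives $\mathrm EV(R)\le C_M$. It therefore suffices to prove, for almost every sample, that
$$n\big\|\widehat f_X^{(d)}(\cdot;\widetilde h_d)-f_X^{(d)}\big\|_2^2\le CV(T_*). \tag{A.13}$$
Write $r=d+2$, $\tau=\widehat\tau_r$ and $\widetilde\tau=1/\widetilde h_d$. The left side of (A.13) is at most $C\mathcal B(\widetilde\tau)+C\int_0^{\widetilde\tau}vN$.

*The stochastic term.* We have $\mathcal B(T_*)\le V(T_*)$ and $\min(1,u^{2r})\le u^{2d}\min(1,u^4)$. So (A.7) holds with $k=r$, and $\tau\le T_1:=C_1T_*$ for a constant $C_1\ge1$. By (A.6),
$$Q_r(\tau)\le2\int_0^{T_1}t^4v\,(S+N)\le2T_1^4\{\mathcal B(T_1)+3V(T_1)\}\le CT_1^4V(T_*).$$
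Now $\widetilde\tau$ minimizes $D_d(T)+\mu^2Q_r(\tau)/(4T^4)$. Comparison with $T=T_1$ yields
$$V(\widetilde\tau)+\widetilde\tau^{-4}Q_r(\tau)\le CV(T_*). \tag{A.14}$$
In particular, $\int_0^{\widetilde\tau}vN\le3V(\max(\widetilde\tau,R))\le CV(T_*)$.

*The bias term.* Using $S\le2I+2N$ on $[0,T_1]$,
$$\mathcal B(\widetilde\tau)\le2\widetilde\tau^{-4}\int_0^{\tau/2}t^4vI+2\int_{\tau/2}^{T_1}vI+2\int_0^{T_1}vN+\int_{T_1}^\infty vS. \tag{A.15}$$
The first term is at most $2\widetilde\tau^{-4}Q_r(\tau)/\psi(1/2)$, which is controlled by (A.14). The third is at most $6V(T_1)$, and the fourth is at most $\mathcal B(T_1)\le V(T_*)$. For the second, apply Lemma A.5 at $T=\tau,2\tau,4\tau,\dots$ to get
$$\int_{\tau/2}^{T_1}vI\le C\sum_{k\ge0:\ 2^k\tau\le2T_1}V(2^k\tau)\le CV(T_*). \tag{A.16}$$
This proves (A.13). □

*Verification of Remark 3.* Lemma A.4 is unchanged for $n>j_0$, because the starting value $n$ is at most $y_n$. Lemma A.5 remains valid for $T\le n/2$, because then $x_n\le n$. For the blocks of (A.16) with $T>n/2$, use instead $\int_{T/2}^TI\le4\pi MT+2\int_{T/2}^TN$, and apply (A.6) on $[0,2T_1]$. □

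**Proof of Proposition 1.** Let $b=b_n$ solve $b^5w(b)=n$, and put $\eta=1/(1+\Lambda)$ and $\omega=b^{1+\eta}$. Take $f_{X,n}(x)=\phi(x)(1+\sin\omega x)$, with $\phi$ the standard normal density. Then
$$\varphi_X(t)=e^{-t^2/2}+(2i)^{-1}\{e^{-(t+\omega)^2/2}-e^{-(t-\omega)^2/2}\}.$$
At $T=b^{1+2\eta}$, (A.12) gives $\mathrm{MISE}_0(1/T)\le C\{(\omega/T)^4+b^{-2}\}\to0$.

The reference variance tends to one in probability, and $G_j(b)\asymp b^{2j+1}w(b)\ge n$ for each fixed $j\ge2$. So $z_m=O_P(b)$ for $m=\ell+2$. Suppose that $\tau_{j,m}=O_P(b)$ for some $j\ge2$. Since $|\varphi_X(t)|\le2e^{-t^2/2}$ on $[0,\omega/2]$ and $\mathrm EN\le1$,
$$Q_j(\tau_{j,m})=O_P\{n+b^{2j+1}w(b)\}=O_P\{G_j(b)\},$$
whence $\tau_{j-1,m}=O_P(b)$. By induction this holds down to $j=2$, where it gives $\widehat\theta_2=O_P(1)$. Comparison with $h=1/b$ in (2.4) shows that the final cut-off is $O_P(b)=o_P(\omega)$. With probability tending to one, the integrated squared error is therefore at least $\pi^{-1}\int_{\omega/2}^\infty|\varphi_X|^2$, which tends to $(4\sqrt\pi)^{-1}>1/8$. □

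**Proof of Theorem 4.** *Part (i).* Apply Lemma A.5 with a fixed $T$ so small that $|\varphi_Y|\ge1/2$ on $[0,T]$. Then $H/n$ has a positive limit, so $\widehat\tau_r\to\infty$ in probability.

Fix $\eta>0$ and let $T_n$ solve $T_n^{2r+1}w(T_n)=\eta n$. By dominated convergence,
$$\int_0^\infty\min\{1,(t/T_n)^{2r+2}\}\,wS\le nT_n^{-2r}\int_0^\infty\min\{1,(t/T_n)^2\}\,t^{2r}|\varphi_X|^2=o\{T_nw(T_n)\}.$$
Also $\Pr(R>T_n)\to0$. By Lemma A.4 with $k=r+1$ and by (A.6), with probability tending to one, $\widehat\tau_r\le CT_n$ and $n^{-1}\int_0^{\widehat\tau_r}t^{2r}wN\le C\eta$. As $\eta$ is arbitrary, both terms on the right of
$$\big\|\widehat f_X^{(r)}(\cdot;\widehat h_r)-f_X^{(r)}\big\|_2^2\le\int_0^\infty t^{2r}\{1-\varphi_K(t/\widehat\tau_r)\}^2|\varphi_X|^2+\frac1n\int_0^{\widehat\tau_r}t^{2r}wN$$
tend to zero in probability. This implies (i).

*Part (ii).* Fix $\eta\in(0,1/2)$ and let $T_\pm$ solve $G_{r+1}(T_\pm)=(1\pm\eta)\mu\pi n\theta_{r+1}$. By part (i) for $r+1$, we have $T_-\le\widehat\tau_r\le T_+$ with probability tending to one. By (A.2), $|T_\pm h_r^*-1|\le\eta$. This gives the first claim.

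Let $T=T_\pm$, so that $n\asymp T^{2r+3}w(T)$. We have $\mathrm EI=1+(1-1/n)S$. Moreover $\{1-\psi(u)\}/u^2$ is bounded and tends to $\mu$ as $u\to0$. Dominated convergence gives
$$\mathrm E\widehat\theta_r(1/T)=\theta_r\pm\eta\mu\theta_{r+1}T^{-2}+o(T^{-2}).$$
Next, $\widehat\theta_r(1/T)=n^{-2}\sum_{i,l}k_T(Y_i-Y_l)$, where $k_T$ has Fourier transform $t^{2r}\psi(t/T)w(t)$. The variance formula for $U$-statistics gives, with $M=\sup f_Y$,
$$\mathrm{var}\,\widehat\theta_r(1/T)\le\frac{4M\|k_T*f_Y\|_2^2}{n}+\frac{2M\|k_T\|_2^2}{n^2}\le\frac{4M\,T^{2r-2}w(T)\theta_{r+1}}{n}+\frac{2M\,T^{4r+1}w(T)^2}{n^2}=O(T^{-5}).$$
Since $Q_r$ is nondecreasing, $\widehat\theta_r^{\,\infty}$ lies between $\widehat\theta_r(1/T_-)$ and $\widehat\theta_r(1/T_+)$ with probability tending to one. Letting $\eta\to0$ gives the second claim.

*Part (iii).* Let $\mathcal A_n(h)$ denote (2.4) with the true $\theta_{d+2}$. By part (i), the ratio of the estimated criterion to $\mathcal A_n$ tends to one in probability, uniformly in $h$. By (A.12) and dominated convergence, $\mathrm{MISE}_d(h)/\mathcal A_n(h)\to1$ as $h\to0$, uniformly in $n$. Both $\mathcal A_n$ and $\mathrm{MISE}_d$ have infima tending to zero, and both are bounded away from zero on $h\ge h_0$, uniformly in $n$, for each $h_0>0$. Hence $\widetilde h_d\to0$ in probability, the two infima are asymptotically equal, and
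$$\mathrm{MISE}_d(\widetilde h_d)=\{1+o_P(1)\}\,\mathcal A_n(\widetilde h_d)=\{1+o_P(1)\}\inf_h\mathrm{MISE}_d(h).\qquad□$$
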